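\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cM{\mathcal M}
\def\cP{\mathcal P}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\cZ{\mathcal Z}
\def\E{\mathbb E}
\def\N{\mathbb N}
\def\Q{\mathbb Q}
\def\R{\mathbb R}
\def\DD{\widehat{\mathbb D}}
\def\emp{\mathsf P}
\def\one{\mathbf 1}
\def\eu{\mathrm e}
\def\wh#1{\widehat{#1}}

\begin{document}
\title{Optimal Zero-Rate Bounds for Statistical Learning\\ Under Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning agent observes the inputs of an i.i.d.\ training sample, receives a rate-$R$ description of the outputs, and selects a predictor from a countable class with losses in $[0,B]$. Raginsky showed that the excess loss $4\DD(R)$ is achievable, where $\DD$ is an operational distortion-rate function. We find the best possible form of this theorem. Rate zero suffices, and $\DD(R)$ can be replaced by a quantity $\beta\le\inf_R\DD(R)$. The optimal bound is $2\beta$ for measurable losses, an explicit function $\psi(\beta)\le\min\{\beta,B/\eu\}$ for losses of Baire class one in the output, and zero for upper semicontinuous losses or dominated families of distributions. The matching converses allow messages of any finite length. We also characterize the finite classes that can be learned with no excess loss under all distributions.
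\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair whose distribution is unknown. In statistical learning, independent copies of this pair are used to select a predictor of the {\em output} $Y$ from the {\em input} $X$ that is nearly the best in a prescribed class. This paper determines how much must be lost, in the worst case, when the outputs reach the learning agent only through a digital message.

The question comes up whenever inputs and outputs are recorded at different sites, for instance when a fusion center knows the conditions of an experiment and a remote sensor measures the responses. One expects a trade-off between rate and accuracy, and the known general bounds have that form. In the large-sample limit, however, the deciding factor turns out to be the regularity of the loss as a function of the output.

Our starting point is the work of Raginsky \cite{Rag09}, who studied countable Glivenko--Cantelli (GC) classes of losses with values in $[0,B]$ in two settings. In the Type~I setting the encoder sees the whole sample, and he obtained zero excess loss at zero rate under an entropy condition. In the Type~II setting the encoder sees only the outputs, and he obtained excess loss $4\DD(R)$ at rate $R$. Converse theorems were left open.

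We show that the Type~II bound can be replaced by the following ones, in which $\beta\le\inf_R\DD(R)$. They hold at rate zero and need no GC assumption.
\begin{center}
\begin{tabular}{l|l}
Assumption & Optimal bound on the excess loss\\ \hline
measurable losses & $2\beta$\\
losses of Baire class one in $y$ & $\psi(\beta)\le\min\{\beta,B/\eu\}$\\
losses upper semicontinuous in $y$, or dominated distributions & $0$
\end{tabular}
\end{center}
The function $\psi$ is given in (\ref{eq:psi}), and $\psi(\beta)=\beta$ for $\beta\le B/4$. Thus the constant $4$ becomes $2$, $1$ or $0$. The second bound uses a randomized learner, although randomization is unnecessary unless the distribution is a point mass. For every value of $\beta$ we construct problems, with $\DD(R)=\beta$ for all $R$, on which the first two bounds cannot be improved at any rate.

The excess loss was previously known to vanish in particular models. Wei, Dupraz and Mary \cite{WDM23,WMD24} proved this at every positive rate for linear and polynomial regression in Gaussian noise, and treated further parametric and nonparametric regression models in \cite{WDM24}. They work with the unbounded squared loss and also give finite-blocklength bounds. Our results concern bounded losses and require no model for the data. Parametric estimation from compressed data has a longer history \cite{ZB88,HA98}. A factor of $2$ appears in \cite{Rag07}, where the encoder also sees the inputs, and our first bound uses the same standard argument for empirical minimization. Topological obstructions to consistent inference are familiar in hypothesis testing, from Cover's problem of deciding whether a mean is rational \cite{Cov73,KSN95} to the criteria of Dembo and Peres \cite{DP94} and their finite-precision counterparts \cite{BSGM26}. Our hard instances build on the rationality problem.

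The main new elements are the intermediate bound $\psi$ and the converses. The learner that attains $\psi$ combines Gold's identification by enumeration \cite{Gol67} with a random acceptance threshold, whose law generalizes the minimax-regret price distribution of Bergemann and Schlag \cite{BS08}. The converses rest on a Baire category construction with many levels, which forces every scheme to play the corresponding game infinitely often.

\section{Preliminaries and problem formulation}

We use the framework of \cite{Rag09}. Let $\cP$ be a subset of the set $\cM(\cZ)$ of probability distributions on $\cZ=\cX\times\cY$. Let $\cF=\{f_1,f_2,\ldots\}$ be a countable class of measurable functions $\cZ\to[0,B]$, listed with repetitions if it is finite. Each $f\in\cF$ is the loss of one predictor $g$, for example $f(x,y)=\one\{g(x)\ne y\}$ or $f(x,y)=(g(x)-y)^2$. Write
$$
P(f)=\int f\,dP,\qquad L^*(P)=\inf_{f\in\cF}P(f).
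$$
The training pairs $Z_i=(X_i,Y_i)$ are drawn independently from an unknown $P\in\cP$.

A {\em Type II scheme} consists of measurable encoders $e_n:\cY^n\to\{1,\ldots,M_n\}$ and learners $\wh f_n:\cX^n\times\{1,\ldots,M_n\}\to\cF$. In a {\em Type I scheme} the encoder is defined on $\cZ^n$ and the learner sees only the message. We also write $\wh f_n$ for the selected function. A {\em randomized} learner may use an independent uniform random variable as well. The pair $(R,\Delta)$ is {\em achievable} if some scheme has $\limsup_n n^{-1}\log_2M_n\le R$ and
\begin{equation}
\limsup_{n\to\infty}\E P(\wh f_n)\le L^*(P)+\Delta\qquad\text{for every }P\in\cP.
\label{eq:ach}
\end{equation}
As in \cite{Rag09}, the limit is taken for each fixed $P$.

Let $\|\mu\|_\cF=\sup_{f\in\cF}|\mu(f)|$, and let $\emp_{z^n}$ be the empirical distribution of $z^n$. Define
$$
\DD_n(R)=\inf_{\wh Y^n}\sup_{P\in\cP}\E_P\big\|\emp_{(X^n,\wh Y^n(Y^n))}-P\big\|_\cF,\qquad \DD(R)=\lim_{n\to\infty}\DD_n(R),
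$$
where $\wh Y^n:\cY^n\to\cY^n$ ranges over measurable maps with at most $2^{nR}$ values. Theorem~2 of \cite{Rag09} states that $(R,4\DD(R))$ is achievable in the Type~II setting. There $\cF$ is assumed to be GC, meaning that $\|\emp_{Z^n}-P\|_\cF\to0$ almost surely for every $P\in\cM(\cZ)$.

\section{Achievability theorems}

The idea behind our schemes is that the outputs need not be reconstructed. Each expected loss can be estimated with a code of its own on a small part of the sample, and then only the bias of the estimate matters.

\subsection{Notation, preliminaries and assumptions}

A {\em protocol} is a single encoder--learner pair with a finite sample size and a finite message set. Subsampling turns a sequence of protocols into a scheme of rate zero.

\begin{lemma}\label{lem:rate}
Suppose that the outputs of a sequence of protocols satisfy (\ref{eq:ach}). Then, for any nonnegative $k_n\to\infty$, some scheme with $\log_2M_n\le k_n$ satisfies (\ref{eq:ach}). In particular, $(R,\Delta)$ is achievable if and only if $(0,\Delta)$ is.
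\end{lemma}

\begin{IEEEproof}
Given $n$ samples, run the protocol of largest index $m\le n$ that needs at most $n$ samples and $k_n$ bits. If there is none, send nothing and return $f_1$. The index used does not depend on $P$ and tends to infinity.
\end{IEEEproof}

By a {\em statistic} we mean a bounded measurable function of the form $h(x^r,q(y^r))$, where $r\ge1$ and the quantizer $q$ is measurable and takes finitely many values. The statistic is {\em scalar} if $r=1$. Put $P[h]=\E_Ph(X^r,q(Y^r))$ and define the {\em unavoidable bias}
\begin{equation}
\beta=\sup_{f\in\cF}\ \inf_h\ \sup_{P\in\cP}\big|P[h]-P(f)\big|.
\label{eq:beta}
\end{equation}
The constant $B/2$ is a statistic, and so is $\emp_{(X^n,\wh Y^n(Y^n))}(f)$ for any code $\wh Y^n$. Hence
\begin{equation}
\beta\le\min\Big\{B/2,\ \inf_{R\ge0}\DD(R)\Big\}.
\label{eq:compare}
\end{equation}

Given finitely many statistics and an integer $m$, the encoder can send the values of their quantizers on many disjoint blocks, and the learner can average each statistic over the blocks. By Chebyshev's inequality, a finite number of blocks ensures that the averages $\wh h$ satisfy
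\begin{equation}
\Pr\Big(\max_h\big|\wh h-P[h]\big|>1/m\Big)\le1/m\qquad\text{for all }P\in\cM(\cZ).
\label{eq:est}
\end{equation}

\begin{lemma}\label{lem:select}
For any statistics $h_{1,m},\ldots,h_{m,m}$ there is a protocol whose output $f_J$ satisfies, for all $P$ and all $j\le m$,
$$
\E P(f_J)\le P[h_{j,m}]+\max_{i\le m}\big(P(f_i)-P[h_{i,m}]\big)+\frac{2+B}{m}.
$$
\end{lemma}

\begin{IEEEproof}
Form the averages in (\ref{eq:est}) and let $J$ minimize $\wh h_{i,m}$ over $i\le m$. With probability at least $1-1/m$ we have $P[h_{J,m}]\le P[h_{j,m}]+2/m$, and then $P(f_J)$ exceeds the sum of the first two terms by at most $2/m$. This sum is at least $P(f_j)\ge0$, and the remaining event contributes at most $B/m$.
\end{IEEEproof}

Theorem~\ref{thm:I} and Theorem~\ref{thm:II}(a) below hold on arbitrary measurable spaces. Elsewhere, $\cX$ and $\cY$ are Polish spaces with their Borel $\sigma$-algebras. A real function is of {\em Baire class one} if it is a pointwise limit of continuous functions, and of {\em Baire class two} if it is a pointwise limit of functions of class one. Semicontinuous functions are of class one, and the strict sublevel and superlevel sets of a function of class one are $F_\sigma$. Sections of subsets of $\cZ$ are taken at fixed $x$. We use four results from descriptive set theory.
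\begin{itemize}
\item[(F1)] A Borel subset of $\cZ$ with open sections is a countable union of rectangles $A\times V$, with $A$ Borel and $V$ open (Kunugui and Novikov; \cite[Thm.~28.7]{Kec95}).
\item[(F2)] A Borel subset of $\cZ$ with $F_\sigma$ sections is a countable union of Borel sets with closed sections (Saint Raymond; \cite[Thm.~35.45]{Kec95}, see also \cite{Lou80}).
\item[(F3)] Given countably many Borel maps from a Polish space to $\N$, there is a dense $G_\delta$ set to which all their restrictions are continuous \cite[Thm.~8.38]{Kec95}.
\item[(F4)] Countably many Borel subsets of a Polish space can be made clopen in a finer Polish topology with the same Borel sets \cite[Sec.~13.A]{Kec95}.
\end{itemize}

\begin{lemma}\label{lem:approx}
Let $f:\cZ\to[0,B]$ be Borel.
\begin{itemize}
\item[(i)] If every $f(x,\cdot)$ is upper semicontinuous, then $f$ is a decreasing pointwise limit of $[0,B]$-valued scalar statistics.
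\item[(ii)] If every $f(x,\cdot)$ is of Baire class one, then $f$ is a pointwise limit of $[0,B]$-valued scalar statistics.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(i) For each rational $s\in(0,B]$, use (F1) to write $\{f<s\}$ as a countable union of rectangles, and label these rectangles by $s$. List all the labeled rectangles in one sequence. Let $h_m(z)$ be the least label among those of the first $m$ rectangles that contain $z$, or $B$ if none does. Then $h_m$ is a scalar statistic and $h_m\downarrow f$.

(ii) We adapt the classical argument for functions of one variable. Let $\cH$ be the vector space of bounded functions that are pointwise limits of scalar statistics. It is closed under uniform limits. Indeed, a uniform limit can be written as $\sum_kg_k$ with $g_k\in\cH$ and $\sum_k\|g_k\|_\infty<\infty$. Choose scalar statistics $g_{k,m}\to g_k$, clipped at $\pm\|g_k\|_\infty$. Then $\sum_{k\le m}g_{k,m}\to\sum_kg_k$ pointwise.

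Fix $s<s'$. By (F2), $\cZ$ is covered by Borel sets $C_1,C_2,\ldots$ with closed sections, such that $f>s$ on $C_i$ for odd $i$ and $f<s'$ on $C_i$ for even $i$. By (F1) applied to the complements, there are sets $C_{i,m}\downarrow C_i$ whose indicators are scalar statistics. For each $z$, the least $i\le m$ with $z\in C_{i,m}$ eventually equals the least $i$ with $z\in C_i$. The indicator that the latter index is odd therefore belongs to $\cH$. It equals $0$ on $\{f\le s\}$ and $1$ on $\{f\ge s'\}$.

Sum these indicators over $(s,s')=((k-1)B/N,kB/N)$, $1\le k\le N$, and multiply by $B/N$. The result is an element of $\cH$ within $B/N$ of $f$. Hence $f\in\cH$, and its approximants can be clipped to $[0,B]$.
\end{IEEEproof}

\subsection{Type I schemes}

We first note that the entropy and GC conditions in \cite[Thm.~1]{Rag09} can both be dropped.

\begin{theorem}\label{thm:I}
In the Type I setting, $(0,0)$ is achievable for every $(\cF,\cP)$.
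\end{theorem}

\begin{IEEEproof}
Regard $Z$ as the output and take the input to be constant. Then $h_{j,m}=\lceil mf_j\rceil/m$ is a statistic within $1/m$ of $f_j$. Apply Lemmas~\ref{lem:select} and~\ref{lem:rate}.
\end{IEEEproof}

\subsection{Type II schemes}

For $0<d\le B/2$ put $\gamma(s)=\min\{2d,B-s\}$, and define $\tau\in(0,B)$ by $\int_0^\tau ds/\gamma(s)=1$. Note that $\tau\le2d$. Let $S$ have density $1/\gamma$ on $[0,\tau]$, and set $\psi(d)=\E S$ and $\psi(0)=0$. If $d\le B/4$, then $S$ is uniform on $[0,2d]$. Otherwise $\tau=B-2d\,\eu^{B/(2d)-2}$. Integration gives
\begin{equation}
\psi(d)=\begin{cases}d,&0\le d\le B/4,\\[2pt]
2d\,\eu^{B/(2d)-2}-\dfrac{(B-2d)^2}{4d},&B/4\le d\le B/2.\end{cases}
\label{eq:psi}
\end{equation}
Since $\gamma$ is nondecreasing in $d$, so is $S$ in the stochastic order. Thus $\psi$ is nondecreasing, and $\psi(d)\le\psi(B/2)=B/\eu$. Since $\gamma\le2d$, we also have $\psi(d)\le d$.

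\begin{theorem}\label{thm:II}
The following hold in the Type II setting.
\begin{itemize}
\item[(a)] The pair $(0,2\beta)$ is achievable for every $(\cF,\cP)$.
\item[(b)] If $f(x,\cdot)$ is of Baire class one for all $f\in\cF$ and $x\in\cX$, then $(0,\psi(\beta))$ is achievable with a randomized learner. If $\cP$ contains no point mass, it is achievable with a deterministic one.
\item[(c)] If $f(x,\cdot)$ is upper semicontinuous for all $f\in\cF$ and $x\in\cX$, then $(0,0)$ is achievable.
\item[(d)] If there is a Markov kernel $\nu$ from $\cX$ to $\cY$ with $P\ll P_X\otimes\nu$ for all $P\in\cP$, then $(0,0)$ is achievable.
\end{itemize}
In each case $k_n$ bits suffice, for any prescribed $k_n\to\infty$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:rate} it is enough to construct a sequence of protocols, which we index by $m$.

{\em Part (a).} Choose statistics $h_{j,m}$ with
\begin{equation}
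\sup_{P\in\cP}\big|P[h_{j,m}]-P(f_j)\big|\le\beta+1/m.
\label{eq:coarse}
\end{equation}
Lemma~\ref{lem:select} gives $\limsup_m\E P(f_J)\le P(f_j)+2\beta$ for every $j$. Take the infimum over $j$.

{\em Part (b).} By (a) we may assume that $d:=\beta>0$. We use two estimates of each expected loss. The statistics $h_{j,m}$ in (\ref{eq:coarse}) are coarse, but their accuracy is uniform in $j$. Lemma~\ref{lem:approx}(ii) and bounded convergence provide statistics $h'_{j,m}$ with $P[h'_{j,m}]\to P(f_j)$ for all $j$ and $P$, at a speed that depends on both. The $m$th protocol is as follows.
\begin{itemize}
\item {\em Encoder:} send the quantizer values needed to form averages $c_j=\wh h_{j,m}$ and $b_j=\wh h'_{j,m}$, $j\le m$, that satisfy (\ref{eq:est}).
\item {\em Learner:} draw $S$ independently of these averages, and set
$$
a=\max\Big\{0,\ \min_{j\le m}c_j-d\Big\},\qquad T=a+S.
$$
Return $f_J$, where $J$ is the {\em first} index $j\le m$ with $\max\{b_j,c_j-d\}\le T$. If no index passes this test, let $J$ minimize $c_j$.
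\end{itemize}
For later use we allow the threshold to be $T=a+S'$, where $0\le S'\le S$ and $S-S'\to0$ in probability as $m\to\infty$.

Fix $P\in\cP$ and $\epsilon>0$, write $L^*=L^*(P)$, and choose $j_0$ with $P(f_{j_0})\le L^*+\epsilon$. For $m\ge j_0$ let $E_m$ be the event that
$$
|c_j-P(f_j)|\le d+\epsilon\ \text{ for all }j\le m,\qquad |b_j-P(f_j)|\le\epsilon\ \text{ for all }j\le j_0.
$$
Then $\Pr(E_m)\to1$. On $E_m$ we have $\max\{b_{j_0},c_{j_0}-d\}\le L^*+2\epsilon$. Hence $a\le L^*+2\epsilon$, and $\theta:=L^*+3\epsilon-a$ is positive. On $E_m\cap\{S-S'\le\epsilon\}$ there are two bounds on the loss.
\begin{itemize}
\item If $S\ge\theta$, then $T\ge L^*+2\epsilon$ and $j_0$ passes the test. Therefore $J\le j_0$, and $P(f_J)\le b_J+\epsilon\le a+S+\epsilon$.
\item We always have $c_J-d\le T$, even if no index passes. Since $a\ge0$, this gives
$$
P(f_J)\le\min\{B,\ a+S+2d+\epsilon\}\le a+S+\gamma(S)+\epsilon.
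$$
\end{itemize}
Together they yield
\begin{equation}
P(f_J)\le a+S+\gamma(S)\one\{S<\theta\}+\epsilon.
\label{eq:key}
\end{equation}
The right-hand side is nonnegative, and $a$, $\theta$ and $E_m$ are determined by the averages. For each fixed $\theta>0$, the choice of density gives $\E[\gamma(S)\one\{S<\theta\}]=\min\{\theta,\tau\}\le\theta$. So on $E_m$ the conditional expectation of the right-hand side of (\ref{eq:key}), given the averages, is at most
$$
a+\psi(d)+\theta+\epsilon=L^*+\psi(d)+4\epsilon.
$$
Inequality (\ref{eq:key}) and the event $E_m$ hold with probability tending to one, and losses are bounded. Since $\epsilon$ is arbitrary, $\limsup_m\E P(f_J)\le L^*+\psi(d)$.

To remove the randomization we use von Neumann's method \cite{vN51}. Order $\cX$ and $\cY$ through Borel injections into $\R$, and order $\cZ$ lexicographically. Take $m$ fresh pairs of samples. For each pair, the encoder reports whether the first output is less than, equal to, or greater than the second. The learner can then compare the two samples. Given which pairs are tied, the remaining $N$ comparisons are independent fair bits. If $P$ is not a point mass, a tie has probability less than one, so $N\to\infty$ in probability.

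Let $U'\in[0,1]$ have these $N$ binary digits. For the analysis only, append independent fair bits to obtain a uniform variable $U$, independent of the averages, with $0\le U-U'\le2^{-N}$. The quantile function $\varphi:[0,1]\to[0,\tau]$ of $S$ is increasing and $2d$-Lipschitz. We can therefore take $S=\varphi(U)$ and let the learner use $S'=\varphi(U')$.

{\em Part (c).} Take $h_{j,m}\downarrow f_j$ from Lemma~\ref{lem:approx}(i). The maximum in Lemma~\ref{lem:select} is nonpositive, and $P[h_{j,m}]\to P(f_j)$. Thus $\limsup_m\E P(f_J)\le P(f_j)$ for every $j$.

{\em Part (d).} Take a refining sequence of finite Borel partitions of $\cY$ that generates its $\sigma$-algebra. Let $\bar f_{j,m}(x,y)$ be the $\nu(\cdot|x)$-average of $f_j(x,\cdot)$ over the cell of the $m$th partition containing $y$, with value $0$ on null cells. Put
$$
\eta_{j,m}(x)=\int|f_j(x,y)-\bar f_{j,m}(x,y)|\,\nu(dy|x),\qquad h_{j,m}=\bar f_{j,m}+j\,\eta_{j,m}.
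$$
Each $h_{j,m}$ is a scalar statistic. By martingale convergence $\eta_{j,m}(x)\to0$ for all $j$ and $x$, and so $P_X(\eta_{j,m})\to0$. Let $p$ be the density of $P$ with respect to $P_X\otimes\nu$. For every $M>0$,
\begin{equation}
P\big(|f_j-\bar f_{j,m}|\big)\le M\,P_X(\eta_{j,m})+B\,P(p>M).
\label{eq:dom}
\end{equation}
Letting $m\to\infty$ and then $M\to\infty$ shows that $P[h_{j,m}]\to P(f_j)$ for each $j$. For $i\ge M$, (\ref{eq:dom}) gives $P(f_i)-P[h_{i,m}]\le B\,P(p>M)$ for all $m$. Only finitely many indices are smaller than $M$, so
$$
\limsup_{m\to\infty}\max_{i\le m}\big(P(f_i)-P[h_{i,m}]\big)\le B\,P(p>M).
$$
Let $M\to\infty$ and apply Lemma~\ref{lem:select}.
\end{IEEEproof}

By (\ref{eq:compare}), part (a) already replaces the pair $(R,4\DD(R))$ by $(0,2\inf_{R'}\DD(R'))$. Part (c) covers classification with finitely many labels and regression with bounded squared loss, for arbitrary $\cP$. The earlier bound can be positive even in the simplest such problem. If $X=Y$ is a fair bit and $\cF$ contains $\one\{x\ne y\}$, then $\DD(R)$ is at least the Hamming distortion-rate function of a fair bit, which is positive for $R<1$. Part (d) covers every family dominated by a $\sigma$-finite measure: pass to an equivalent probability measure and let $\nu$ be its conditional law of $Y$ given $X$.

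\section{Converse theorems}

We now show that the bounds $2\beta$ and $\psi(\beta)$ are exact in the worst case. By Theorem~\ref{thm:II}(c) and (d), any example must involve discontinuous losses and an undominated family. We then give a necessary and sufficient condition for zero excess loss when $\cF$ is finite.

\subsection{Optimality of the bounds}

Call a Type II scheme {\em unrestricted} if its message may be any natural number and its encoder and learner share a uniform seed $\omega\in[0,1]$, independent of the data. All maps are required to be jointly Borel. This includes randomized schemes of every rate.

For $v\in\R^K$ let $\Lambda(v)$ be the largest $i$ for which $v_i$ is irrational, with $\Lambda(v)=0$ if $v\in\Q^K$. The next lemma says that, infinitely often, messages about $y$ are of no help in guessing $\Lambda(y-x)$.

\begin{lemma}\label{lem:adv}
Let $e_n:\R^K\times[0,1]\to\N$ and $\phi_n:\R^K\times\N\times[0,1]\to\cF$, $n\ge1$, be Borel maps. Let $\rho:\cF\times\{0,\ldots,K\}\to\R$ be bounded. Suppose that some random variable $\lambda\in\{0,\ldots,K\}$ satisfies $\E\rho(f,\lambda)\ge\kappa$ for all $f\in\cF$. Then there are $x\ne y$ in $\R^K$ with
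$$
\limsup_{n\to\infty}\E\,\rho\big(\phi_n(x,e_n(y,\omega),\omega),\ \Lambda(y-x)\big)\ge\kappa.
$$
\end{lemma}

\begin{IEEEproof}
List as $\xi_1,\xi_2,\ldots$ the $\N$-valued step functions on $[0,1]$ with finitely many breakpoints, all rational. Every Borel map $[0,1]\to\N$ agrees with one of them outside a set of arbitrarily small measure. Let $q_n(y)$ be the least $k$ with $\Pr(e_n(y,\omega)\ne\xi_k(\omega))<1/n$. By Fubini's theorem, $q_n$ is Borel.

We first choose $x$. By (F3), all the $q_n$ have continuous restrictions to a set $G=\bigcap_nO_n$, where each $O_n$ is open and dense in $\R^K$. By Baire's theorem there is a point $x\in\bigcap_{u\in\Q^K}(G-u)$. Thus $D:=x+\Q^K\subseteq G$. Averaging over $\lambda$ shows that for every $n$ and $k$ there is $\lambda_n(k)\in\{0,\ldots,K\}$ with
\begin{equation}
\E\,\rho\big(\phi_n(x,\xi_k(\omega),\omega),\ \lambda_n(k)\big)\ge\kappa.
\label{eq:reply}
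\end{equation}

Next we construct points $y^{(n)}\in D$ and nested closed balls $C_n$ of positive radius centered at $y^{(n)}$. Enumerate $\Q=\{r_1,r_2,\ldots\}$. Start with any $y^{(0)}\in D\setminus\{x\}$ and a ball $C_0$ that misses $x$. At step $n$ put
$$
l_n=\lambda_n\big(q_n(y^{(n-1)})\big).
$$
Choose an open ball $V_n\subseteq C_{n-1}\cap O_n$, centered at $y^{(n-1)}$ and of radius at most $1/n$, such that $q_n$ is constant on $V_n\cap G$. By changing only the first $l_n$ coordinates of $y^{(n-1)}$, by small rational amounts, find $y^{(n)}\in V_n\cap D$ with
\begin{equation}
y^{(n)}_i-x_i\notin\{r_1,\ldots,r_n\}\qquad\text{for }1\le i\le l_n.
\label{eq:avoid}
\end{equation}
This is an open condition, so we can choose $C_n\subseteq V_n$ such that all its points satisfy it.

Let $y$ be the common point of the balls $C_n$. Then $y\ne x$ and $y\in V_n\cap G$ for every $n$, so that $\lambda_n(q_n(y))=l_n$. Put $l=\limsup_nl_n$. A coordinate $i>l$ is changed only finitely often, so $y_i-x_i\in\Q$. For $i\le l$, condition (\ref{eq:avoid}) is imposed for infinitely many $n$, so $y_i-x_i\notin\Q$. Hence $\Lambda(y-x)=l$. For each of the infinitely many $n$ with $l_n=l$, apply (\ref{eq:reply}) with $k=q_n(y)$. The expectation in the lemma is then at least $\kappa-2\|\rho\|_\infty/n$.
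\end{IEEEproof}

\begin{theorem}\label{thm:conv}
Let $0<d\le B/2$. There are Polish spaces $\cX$ and $\cY$, a family $\cP_0$ of nonatomic distributions, and countable GC classes $\cF_a$ and $\cF_b$ of $[0,B]$-valued losses with the following properties. For every $\cP\supseteq\cP_0$, both classes have $\beta=\DD(R)=d$ for all $R\ge0$, and:
\begin{itemize}
\item[(a)] the losses in $\cF_a$ are of Baire class two, and no unrestricted scheme satisfies (\ref{eq:ach}) with $\Delta<2d$;
\item[(b)] the losses in $\cF_b$ are lower semicontinuous, and no unrestricted scheme satisfies (\ref{eq:ach}) with $\Delta<\psi(d)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
{\em Construction.} Let $W$ be the topological disjoint union of the spaces $\R^K$, $K\ge1$. Put $\cX=W\times[0,1]$ and $\cY=W\cup\{*\}$, where $*$ is an isolated point. The losses ignore the second coordinate of the input, and we suppress it in the notation. The family $\cP_0$ consists of the distributions
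$$
P_{x,y}=\delta_x\otimes\mathrm{Unif}[0,1]\otimes\delta_y,\qquad x,y\in\R^K,\quad K\ge1.
$$
For $A\subseteq W\times W$ and $t,c\ge0$ define
\begin{equation}
f_{A,t,c}(x,y)=t+c\Big(1-\one_A(x,y)-\tfrac12\one\{y=*\}\Big).
\label{eq:loss}
\end{equation}
For $K\ge1$, $0\le l\le K$ and $u\in\Q^K$ put $t_{K,l}=\tau l/K$ and
\begin{align*}
A_{K,l}&=\{(x,y)\in\R^K\times\R^K:\Lambda(y-x)=l\},\\
A_{K,l,u}&=\{(x,y)\in\R^K\times\R^K:y_i-x_i=u_i\text{ for }l<i\le K\}.
\end{align*}
Let $\cF_a$ consist of the functions (\ref{eq:loss}) with $(A,t,c)=(A_{K,l},0,2d)$. Let $\cF_b$ consist of those with $(A,t,c)=(A_{K,l,u},t_{K,l},\gamma(t_{K,l}))$. We call $K$ the dimension and $l$ the level of the function. All values lie in $[0,B]$.

The sets $A_{K,l,u}$ are closed, so the losses in $\cF_b$ are lower semicontinuous. The union of these sets over $u$ is $\{\Lambda(y-x)\le l\}$, whose indicator is an increasing limit of indicators of closed sets. Taking differences shows that the losses in $\cF_a$ are of Baire class two. Within either class, any two of the sets $A$ are nested or disjoint, so they shatter no three points. By the Vapnik--Chervonenkis theorem their indicators form a GC class \cite{VW96}, and by (\ref{eq:loss}) so do the losses.

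{\em The values of $\beta$ and $\DD$.} Each loss is everywhere within $c/2\le d$ of the constant value that it takes at $y=*$. The code with the single codeword $(*,\ldots,*)$ therefore gives $\DD_n(R)\le d$.

Conversely, consider a statistic $h$ with quantizer $q$. The map $y\mapsto q(y,\ldots,y)$ is constant on an uncountable subset of $\R^1$. This subset contains points $y,y'$ with $y-y'\notin\Q$, and $P_{y,y}[h]=P_{y,y'}[h]$. The loss of dimension $1$ and level $0$ (with $u=0$ in $\cF_b$) has expectations $0$ and $2d$ under these two distributions. So $\beta\ge d$, and (\ref{eq:compare}) gives $\beta=\DD(R)=d$.

{\em Reduction.} Fix an unrestricted scheme and a dimension $K$. Under $P_{x,y}$ its output has the form considered in Lemma~\ref{lem:adv}, because one seed can generate both the scheme's seed and the uniform input coordinates. Suppose that $\rho$, $\lambda$ and $\kappa$ are as in the lemma, and that
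\begin{equation}
P_{x,y}(f)-L^*(P_{x,y})\ge\rho(f,\Lambda(y-x))\qquad\text{for all $f$ and all }x,y\in\R^K.
\label{eq:rho}
\end{equation}
Then (\ref{eq:ach}) forces $\Delta\ge\kappa$.

{\em Part (a).} Let $\rho(f,k)=0$ if $f$ has dimension $K$ and level $k$, and let $\rho(f,k)=2d$ otherwise. Then (\ref{eq:rho}) holds with equality. A uniform $\lambda$ gives $\kappa=2dK/(K+1)$. Let $K\to\infty$.

{\em Part (b).} Write $t_l=t_{K,l}$, and suppose that $\Lambda(y-x)=k$. Among the functions of dimension $K$, some function of level $k$ has expected loss $t_k$. Those of level $l<k$ have expected loss $t_l+\gamma(t_l)$, and those of level $l\ge k$ have expected loss at least $t_l$. A function of another dimension has expected loss of the form $t+\gamma(t)\ge2d\ge\tau$. Hence (\ref{eq:rho}) holds with
$$
\rho(f,k)=\begin{cases}t_l+\gamma(t_l)\one\{l<k\}-t_k,&f\text{ of dimension $K$ and level }l,\\ \tau-t_k,&f\text{ of another dimension.}\end{cases}
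$$
On $[0,\tau]$ the function
$$
\frac{\tau-t}{\gamma(t)}=\max\Big\{\frac{\tau-t}{2d},\ \frac{\tau-t}{B-t}\Big\}
$$
is continuous, nonincreasing, at most one, and zero at $\tau$. It therefore equals $\Pr(V>t)$ for a random variable $V\in[0,\tau]$, and
$$
\E V=\int_0^\tau\frac{\tau-t}{\gamma(t)}\,dt=\tau-\psi(d).
$$
Take $\lambda=\lceil KV/\tau\rceil$. Then $\lambda>l$ exactly when $V>t_l$, so $t_l+\gamma(t_l)\Pr(\lambda>l)=\tau$ for every $l$. Also $t_\lambda\le V+\tau/K$. Consequently, for every $f\in\cF_b$,
$$
\E\rho(f,\lambda)=\tau-\E t_\lambda\ge\psi(d)-\tau/K.
$$
Let $K\to\infty$.
\end{IEEEproof}

Since $\cP_0$ contains no point mass, Theorems~\ref{thm:II} and~\ref{thm:conv} give the whole achievable regions of $(\cF_a,\cP_0)$ and $(\cF_b,\cP_0)$ in the deterministic model of \cite{Rag09}. They are $[0,\infty)\times[2d,\infty)$ and $[0,\infty)\times[\psi(d),\infty)$.

The same obstruction occurs for the ordinary zero-one loss. Take $\cX=\cY=\R$, $\cP=\cM(\cZ)$ and $f_u(x,y)=\one\{y\ne x+u\}$ for $u\in\Q$. Consider $P=\frac13\delta_{(0,0)}+\frac23\delta_{(x,y)}$ with $x\ne y$. If $y-x$ is rational, then $f_0$ has excess loss $1/3$. Otherwise every $f_u$ with $u\ne0$ has excess loss $1/3$. Apply Lemma~\ref{lem:adv} with $K=1$ and $\lambda$ uniform, letting the seed decide which samples equal $(0,0)$. It follows that no rate permits $\Delta<1/6$. The reversed losses $1-f_u$ are upper semicontinuous, so for them $(0,0)$ is achievable.

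\subsection{Finite classes}

Theorem~\ref{thm:conv} does not determine the best $\Delta$ for each individual problem. For finite classes and $\cP=\cM(\cZ)$, we can say exactly when $\Delta=0$ is achievable. Call $f\in\cF$ {\em essential} if it is the unique minimizer of the expected loss under some finitely supported distribution.

\begin{theorem}\label{thm:finite}
Let $\cF$ be finite, $\cP=\cM(\cZ)$ and $R\ge0$. Then $(R,0)$ is achievable in the Type II setting if and only if $\cY$ has a Polish topology, with the given Borel sets, in which $f(x,\cdot)-f'(x,\cdot)$ is of Baire class one for all $x$ and all essential $f,f'$.
\end{theorem}

\begin{IEEEproof}
{\em Sufficiency.} We first check that every $P$ has an essential minimizer. The mean of a bounded random vector lies in the convex hull of its range, so some finitely supported $P'$ agrees with $P$ on $\cF$. Choose a finite subset of $\cZ$ on which the members of $\cF$ are distinct. Generic weights on this set give a distribution $Q$ for which the numbers $Q(f)$ are distinct. For small $t>0$, the unique minimizer under $(1-t)P'+tQ$ is the $P$-minimizer with the least $Q(f)$. That function is essential.

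Fix an essential $f'$. For each essential $f$, apply Lemma~\ref{lem:approx}(ii) to $(f-f'+B)/2$ in the stated topology. Together with (\ref{eq:est}), this yields protocols whose estimates of the finitely many numbers $P(f-f')$ converge in probability for every $P$. Return the essential function with the least estimate, and apply Lemma~\ref{lem:rate}.

{\em Necessity.} We recover $f'-f$ from the learner's decisions by an envelope argument of the kind used in mechanism design \cite{MS02}. Let $f$ and $f'$ be the unique minimizers under finitely supported $Q$ and $Q'$. Since losses are bounded, we can fix $t\in(0,1)$ so small that, for all $z\in\cZ$, they are minimizers at $s=0$ and $s=1$, respectively, under
$$
P_{s,z}=(1-t)\big((1-s)Q+sQ'\big)+t\delta_z,\qquad 0\le s\le1.
$$
Put $\mu=(1-t)(Q'-Q)$. The function $s\mapsto L^*(P_{s,z})$ is a minimum of finitely many affine functions. For all but finitely many $s$, its derivative equals $\mu(f'')$ for every minimizer $f''$.

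As $\cF$ is finite, a scheme with zero excess loss returns a minimizer with probability tending to one. By bounded convergence,
$$
h_n(z):=\int_0^1\E_{P_{s,z}}\,\mu(\wh f_n)\,ds\ \longrightarrow\ L^*(P_{1,z})-L^*(P_{0,z})
=(1-t)\big(Q'(f')-Q(f)\big)+t\big(f'(z)-f(z)\big).
$$
A sample from $P_{s,z}$ is generated by placing at each position either $z=(x,y)$ or one of the finitely many atoms of $Q$ and $Q'$. The probabilities of the resulting patterns do not depend on $z$. Thus $h_n(x,y)$ depends on $y$ only through the messages sent for these finitely many patterns, so $h_n$ is a scalar statistic.

By (F4), we can make the cells of the corresponding quantizers clopen, simultaneously for all $n$ and all essential pairs. Every $h_n(x,\cdot)$ is then continuous, and so $f'(x,\cdot)-f(x,\cdot)$ is of Baire class one.
\end{IEEEproof}

In particular, every finite subclass of $\cF_b$ can be learned with no excess loss at rate zero, although the whole class, which is GC, incurs the excess loss $\psi(d)$ at every rate.

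\end{document}
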